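# A Short Consistency Proof and a Corrected Null Limit Theorem for the Delaunay Weighted Two-sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Delaunay weighted test of Gu, Tan and Yin compares two samples on a geodesically convex Riemannian manifold through leave-one-out barycentric weights. Its consistency and null asymptotic normality were stated for proportional sample sizes, Lipschitz densities, and Delaunay degrees whose fourth powers sum to $o(n^\nu)$ for some $\nu<9/4$. In the same geometric setting and with proportional sample sizes, we give a short proof of consistency that needs only continuous densities and no degree condition. One concentration bound handles both the observed and the permuted statistic. We also give a short proof of null normality when $\nu\le2$, and without any degree condition when the sample sizes differ by $O(\sqrt n)$. The original normality statement is false for $2<\nu<9/4$: for each such $\nu$ we construct a Euclidean counterexample with large fixed dimension and unbalanced samples.

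## 1 Introduction

Many nonparametric two-sample tests join nearby observations and then ask how often the joined observations belong to the same sample. Classical examples use the minimum spanning tree (Friedman and Rafsky, 1979) or nearest neighbors (Schilling, 1986). For data on a manifold, Gu et al. (2024) instead weight the neighbors of each observation by its barycentric coordinates in the Delaunay triangulation of the others. They state two limit theorems: asymptotic normality under the null (their Theorem 2) and consistency against all alternatives (their Theorem 3).

The standard route to consistency is due to Henze and Penrose (1999). It compares the data with an independently labeled sample and controls the change in the graph when points are added or removed. General versions assume (i) bounded degrees (Arias-Castro and Pelletier, 2016), (ii) stabilization (Bhattacharya, 2020), or (iii) bounds on degrees and on the effect of replacing one observation (Huang and Sen, 2022). Delaunay degrees are unbounded. According to the outline in their main text, on which our comparison rests, Gu et al. (2024) adapt the Henze–Penrose argument under a degree condition and show separately that the permutation variance vanishes.

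Our proof of consistency needs no variance formula, no degree condition and no comparison between triangulations. It uses two observations. First, most rows of the weight matrix are local, and these rows put total weight at most $\sqrt n$ on any observation. For independent labels, their contribution is therefore concentrated with failure probability $e^{-c\sqrt n}$. Second, fixed sample sizes arise from independent labels by conditioning on an event of probability at least $1/(n+1)$, which such a bound easily absorbs.

Null limit theorems for graph statistics are usually obtained by moments (Pham et al., 1989) or by Stein's method (Chen and Friedman, 2017; Zhu and Chen, 2021). A vertex of very large degree is known to obstruct normality for unbalanced labels (Zhu and Chen, 2021; Athreya et al., 2026). We show that this obstruction occurs for Delaunay weights under the hypotheses of Gu et al. (2024). Their Theorem 2 therefore cannot be proved as stated, and we prove it with the largest valid exponent, $\nu=2$.

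The individual tools are classical. Independent labeling and the limit of the statistic come from Henze and Penrose (1999). Conditioning a binomial variable on its mode is the device behind Pittel's inequality for random graphs (Janson et al., 2000). The smallness of Delaunay simplices in well-sampled regions is familiar in Euclidean space (Boissonnat et al., 2013; Belkin et al., 2018; Liu and Yin, 2019). For the null we combine the coupling of Hájek (1960) with the martingale treatment of quadratic forms, as in de Jong (1987).

Sections 2 and 3 recall the setting and the test. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplementary sections that follow. Sections S1 and S2 alone form the proof of consistency.

## 2 Manifold Setting and Delaunay Triangulation

### 2.1 Manifold Setting

Let $\mathcal M$ be a fixed $d$-dimensional Riemannian manifold in which any two points are joined by a unique shortest geodesic. Write $\mathcal B(x,r)$ for a closed geodesic ball. Near any interior point, all sufficiently small balls are convex and have volume of order $r^d$.

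We observe independent i.i.d. samples of sizes $n_1$ and $n_0$ from distributions $F$ and $G$, with densities $f$ and $g$ relative to Riemannian volume. The null hypothesis is $H_0:F=G$. Put $n=n_1+n_0$, $p=n_1/n$ and $q=1-p$. List the pooled sample $\mathbb Z=\{z_1,\dots,z_n\}$ in uniformly random order. The label $\delta_i$ is $1$ if $z_i$ belongs to the first sample and $0$ otherwise.

### 2.2 Delaunay Triangulation

For a finite set $Y$, let $\mathcal H(Y)$ be its geodesic convex hull. A simplex is the convex hull of its vertices. The Delaunay triangulation $\mathcal{DT}(Y)$ consists of the nondegenerate $d$-simplices with vertices in $Y$ that have an empty circumscribing ball. Such a ball has the vertices on its sphere and no point of $Y$ strictly inside.

Following Gu et al. (2024), we work in the setting where $\mathbb Z$ and its leave-one-out subsets almost surely have Delaunay triangulations and barycentric weights. Triangulation has its usual meaning: the simplices are compact and cover $\mathcal H(Y)$, every point of $Y$ is a vertex, and two simplices meet in a common face or not at all. Existence is classical in $\mathbb R^d$. It is not automatic on a general manifold (Boissonnat et al., 2018), but it is needed to define the test.

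## 3 Delaunay Weighted Test

### 3.1 Delaunay Weight

Let $z_i^*$ be the point of $\mathcal H(\mathbb Z\setminus\{z_i\})$ nearest to $z_i$. It is almost surely unique. Indeed, the distance to a compact set is Lipschitz and hence differentiable almost everywhere, and its gradient determines the shortest geodesic to the set.

The weights $\gamma_{ij}$, $j\ne i$, are the barycentric coordinates of $z_i^*$ in $\mathcal{DT}(\mathbb Z\setminus\{z_i\})$. They are nonnegative, are carried by the vertices of the smallest face containing $z_i^*$, and satisfy
$$\sum_{j\neq i}\gamma_{ij}=1,\qquad \sum_{j\ne i}\gamma_{ij}\log_{z_i^*}(z_j)=0,$$
where $\log$ is the Riemannian logarithmic map. With $\gamma_{ii}=0$, each row of $\Gamma=(\gamma_{ij})$ has at most $d+1$ nonzero entries. Denote the column sums by $c_j=\sum_i\gamma_{ij}$, and let $c_{\max}=\max_jc_j\ge1$.

### 3.2 Test Statistic and Permutation Test

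The statistic is
$$T_{\rm DW}=\frac1n\sum_{i,j}\gamma_{ij}I(\delta_i=\delta_j).$$
Let $T_{\rm DW}^{(1)},\dots,T_{\rm DW}^{(B)}$ be its values under independent uniform permutations of the labels, and let $R=\sum_{k=1}^BI(T_{\rm DW}^{(k)}\ge T_{\rm DW})$. The test rejects at level $\alpha$ when $(R+1)/(B+1)\le\alpha$. We allow $B$ to depend on $n$ and assume $\alpha(B+1)\ge1$, since rejection is otherwise impossible.

## 4 Theoretical Analysis

Let $\mathcal N_i$ be the set of vertices of the simplices of $\mathcal{DT}(\mathbb Z)$ that contain $z_i$. We call its elements the neighbors of $z_i$. Consider the conditions

- (i) $n_1/n\to\kappa\in(0,1)$;
- (ii) $f$ and $g$ are continuous;
- (iii) $\sum_i|\mathcal N_i|^4=o(n^\nu)$ in probability.

Both limit theorems of Gu et al. (2024) assume (i), Lipschitz continuity in (ii), and the bound in (iii) for some $\nu<9/4$. We begin with the standardized statistic
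$$U_n=\frac{T_{\rm DW}-\mathrm E_{H_0}(T_{\rm DW}\mid\mathbb Z)}{\sqrt{\mathrm{Var}_{H_0}(T_{\rm DW}\mid\mathbb Z)}}.$$

**Theorem 1.** *Assume (i), (ii) and $F=G$. If*
$$|p-q|\,c_{\max}/\sqrt n\to0\quad\text{in probability},\tag{1}$$
*then $U_n\to N(0,1)$ in distribution. Condition (1) holds in each of the following cases:*

- *(a) condition (iii) holds with $\nu\le2$;*
- *(b) condition (iii) holds with $\nu>2$, and $|p-q|=O(n^{(2-\nu)/4})$;*
- *(c) $n_1-n_0=O(\sqrt n)$.*

Section S3 contains the proof. Case (b) covers the whole range $\nu<9/4$ when $n_1-n_0=O(n^{15/16})$. For general sample proportions, the exponent in (a) cannot be raised.

**Theorem 2.** *For every $\nu>2$ there are a dimension $d$, a Lipschitz density $f$ on $\mathcal M=\mathbb R^d$ and a number $\kappa\in(1/2,1)$ with the following property. If $g=f$ and $n_1/n\to\kappa$, then $\sum_i|\mathcal N_i|^4=o(n^\nu)$ almost surely, but $U_n$ does not converge in distribution to $N(0,1)$.*

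The construction in Section S4 places dense clusters in a sparse background. A bounded number of background points then collect enough weight to dominate the variance. Such points do not affect consistency.

**Theorem 3.** *Assume (i) and (ii), and let $h=\kappa f+(1-\kappa)g$. Then, in probability,*
$$T_{\rm DW}^{(1)}\to\kappa^2+(1-\kappa)^2,\qquad 
T_{\rm DW}\to\kappa^2+(1-\kappa)^2+2\kappa^2(1-\kappa)^2\int_{h>0}\frac{(f-g)^2}{h}.\tag{2}$$
*If $F\ne G$, then for every $\alpha\in(0,1)$ the permutation test with $\alpha(B+1)\ge1$ rejects $H_0$ with probability tending to one.*

This contains Theorem 3 of Gu et al. (2024). In its proof, given in Sections S1 and S2, both limits in (2) follow from the same application of McDiarmid's inequality.

## 5 Discussions

The consistency proof uses the triangulation only through Lemma S1. It therefore applies to other nonnegative weights with unit row sums and zero diagonal, provided that they depend only on the pooled sample and have the locality in Lemma S2.

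Theorem 2 concerns only the normal approximation. The permutation test keeps its level in the counterexample. Like the formal theorems of Gu et al. (2024), our results concern exact weights on a fixed manifold. We do not treat weights computed from an estimated embedding.

## Supplementary Material

### S1 Locality of the Delaunay Weight

**Lemma S1.** *Let $Y$ have a Delaunay triangulation, and let $x^*$ be a point of $\mathcal H(Y)$ nearest to $x$. Suppose that, for every $o\in\mathcal B(x,4r)$, the balls about $o$ of radius at most $r$ are convex and some point of $Y$ is at distance less than $r$ from $o$. Then every Delaunay simplex containing $x^*$ has all its vertices in $\mathcal B(x,3r)$.*

*Proof.* Call a simplex *near* if it has a vertex $v\in\mathcal B(x,3r)$. Its circumradius is less than $r$. Otherwise, move a distance $r$ from $v$ toward the circumcenter, reaching $o\in\mathcal B(x,4r)$. The open ball of radius $r$ about $o$ would lie inside the empty circumscribing ball, contrary to the hypothesis. The circumscribing ball is thus convex, so a near simplex has diameter at most $2r$.

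Take $y\in Y\cap\mathcal B(x,r)$. Then $x^*\in\mathcal B(x,r)$, and the geodesic $\ell$ from $y$ to $x^*$ lies in $\mathcal B(x,r)\cap\mathcal H(Y)$. A near simplex that meets $\ell$ has all its vertices in $\mathcal B(x,3r)$. Any simplex intersecting it shares one of these vertices and is also near. Hence the near simplices and the remaining simplices divide $\ell$ into two disjoint closed sets. The first contains $y$, so the second is empty. Every simplex containing $x^*$ is therefore near and meets $\ell$. ∎

Set $r_n=n^{-2/(3d)}$. Call an index $i$ *good* if all $z_j$ with $\gamma_{ij}>0$ lie in $\mathcal B(z_i,3r_n)$, and $\mathcal B(z_i,6r_n)$ contains at most $\sqrt n$ observations. Let $\beta_n$ be the proportion of indices that are not good.

**Lemma S2.** *Under (i) and (ii), $\mathrm E\beta_n\to0$. Moreover, for every configuration and every $j$,*
$$\sum_{i\ \rm good}\gamma_{ij}\le\sqrt n.\tag{3}$$

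*Proof.* Condition on $\delta_1=1$ and $z_1=x$, where $f(x)>0$. Constants may depend on $x$. Cover $\mathcal B(x,4r_n)$ by $O(1)$ balls of radius $r_n/3$. By continuity, each has $F$-mass at least a constant times $r_n^d=n^{-2/3}$. With probability $1-O(e^{-cn^{1/3}})$, each contains another observation, and then Lemma S1 applies to $Y=\mathbb Z\setminus\{z_1\}$.

The expected number of observations in $\mathcal B(x,6r_n)$ is $O(n^{1/3})$. By Markov's inequality, index $1$ is therefore good with conditional probability tending to one. The case $\delta_1=0$ is the same, and dominated convergence gives $\mathrm E\beta_n\to0$.

Any two good observations that give positive weight to $z_j$ are within $6r_n$ of each other. There are thus at most $\sqrt n$ of them, which proves (3). ∎

### S2 Proof of Theorem 3

We use the inequality of McDiarmid (1989). If a function $X$ of independent variables changes by at most $\lambda_j$ when the $j$th variable changes, then $\Pr(|X-\mathrm EX|>t)\le2\exp(-2t^2/\sum_j\lambda_j^2)$.

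**Step 1: Independent labels.** For $\theta\in[0,1]^n$, define
$$T(\theta)=\frac1n\sum_{i,j}\gamma_{ij}\{\theta_i\theta_j+(1-\theta_i)(1-\theta_j)\},$$
so that $T_{\rm DW}=T(\delta)$. Fix $\mathbb Z$, and let $\delta_i'$ be independent Bernoulli$(\theta_i)$ variables. Since $\gamma_{ii}=0$, the mean of $T(\delta')$ is $T(\theta)$.

Changing $\delta'_j$ changes the contribution of the good rows by at most
$$\lambda_j=\frac1n\Big\{I(j\text{ good})+\sum_{i\ \rm good}\gamma_{ij}\Big\}.$$
We have $\sum_j\lambda_j\le2$, and $\lambda_j\le2/\sqrt n$ by (3). The other rows contribute a number in $[0,\beta_n]$. Consequently, for $t>0$,
$$\Pr\{|T(\delta')-T(\theta)|>t+\beta_n\mid\mathbb Z\}\le2e^{-t^2\sqrt n/2}.\tag{4}$$

**Step 2: Fixed sample sizes.** The mode of the Binomial$(n,p)$ law is $n_1$, so this value has probability at least $1/(n+1)$. Conditioning on it multiplies probabilities by at most $n+1$, and the bound in (4) still tends to zero. We apply this twice.

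Permuted labels are independent Bernoulli$(p)$ labels conditioned to sum to $n_1$. Taking $\theta_i=p$ gives $T_{\rm DW}^{(1)}=p^2+q^2+o_P(1)$, the first limit in (2).

For the observed labels, draw $n$ independent pairs, each consisting of a Bernoulli$(p)$ label and a point from $F$ or $G$ according to that label. Given the points, the labels are independent with means
$$\theta_i=\frac{pf(z_i)}{pf(z_i)+qg(z_i)}.$$
Conditioned on the labels summing to $n_1$, the pairs have exactly the law of our data. Averaging (4) over the points and then conditioning gives $T_{\rm DW}=T(\theta)+o_P(1)$.

**Step 3: The limit.** The function $\eta=\kappa f/h$ is continuous on the open set $\{h>0\}$. The derivative of $pf/(pf+qg)$ in $p$ lies in $[0,1/(4pq)]$, so replacing every $\theta_i$ by $\eta(z_i)$ changes $T(\theta)$ by $o(1)$. Next replace $\eta(z_j)$ by $\eta(z_i)$ in the $(i,j)$ term. The error is at most $n^{-1}\sum_{i,j}\gamma_{ij}|\eta(z_j)-\eta(z_i)|$, whose expectation is at most
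$$\mathrm E\beta_n+\mathrm E\sup_{y\in\mathcal B(z_1,3r_n),\,h(y)>0}|\eta(y)-\eta(z_1)|.$$
This tends to zero by Lemma S2 and dominated convergence. The law of large numbers for each sample now gives
$$T_{\rm DW}=\frac1n\sum_i\big[\eta(z_i)^2+\{1-\eta(z_i)\}^2\big]+o_P(1)\ \to\ \int\{\eta^2+(1-\eta)^2\}h.$$
Since $\int\eta h=\kappa$, the limit equals $\kappa^2+(1-\kappa)^2+2\int(\eta-\kappa)^2h$. Substituting $\eta-\kappa=\kappa(1-\kappa)(f-g)/h$ proves (2).

**Step 4: Power.** If $F\ne G$, then (2) gives $\Pr(T_{\rm DW}^{(1)}\ge T_{\rm DW})\to0$. Failure to reject requires $R\ge\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$. By Markov's inequality, its probability is at most $(2/\alpha)\Pr(T_{\rm DW}^{(1)}\ge T_{\rm DW})\to0$. ∎

### S3 Proof of Theorem 1

Lemma S2 gives
$$c_{\max}\le\sqrt n+n\beta_n=o_P(n).\tag{5}$$
In Steps 1–3, expectations are conditional on $\mathbb Z$, and constants depend only on $d$ and $\kappa$. Under $H_0$, the vector $\delta$ is uniform among binary vectors with sum $n_1$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

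**Step 1: A quadratic form.** With $\xi_i=\delta_i-p$,
$$I(\delta_i=\delta_j)=p^2+q^2+(p-q)(\xi_i+\xi_j)+2\xi_i\xi_j.$$
Because $\sum_i\xi_i=0$, it follows that
$$n(T_{\rm DW}-p^2-q^2)=W(\xi):=b^{\mathsf T}\xi+\xi^{\mathsf T}L\xi,$$
where $b_i=(p-q)(c_i-1)$ and $L_{ij}=2(\gamma_{ij}+\gamma_{ji})I(j<i)$. Note that $\sum_ib_i=0$.

Jensen's inequality gives $\|\Gamma x\|^2\le\sum_{i,j}\gamma_{ij}x_j^2\le c_{\max}\|x\|^2$. Since $0\le L\le2(\Gamma+\Gamma^{\mathsf T})$ entrywise, we obtain $\|L\|^2\le16c_{\max}$.

**Step 2: Independent labels.** Let $\xi'$ have independent centered Bernoulli$(p)$ coordinates. Then $W(\xi')$ has mean zero and variance
$$s^2=pq\|b\|^2+p^2q^2\|L\|_F^2\ge4p^2q^2n/(d+1),$$
where we used $\sum_j\gamma_{ij}^2\ge1/(d+1)$. With $v=b+L\xi'$, it is the sum of the martingale differences $X_i=\xi_i'v_i$. Their conditional variances sum to $V=pq\|v\|^2$.

The inequality of Heyde and Brown (1970) states that, for a martingale sum with variance $s^2$ and summed conditional variances $V$, the Kolmogorov distance from $\sum_iX_i/s$ to $N(0,1)$ is at most
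$$C\Big\{s^{-4}\Big(\sum_i\mathrm EX_i^4+\mathrm{Var}\,V\Big)\Big\}^{1/5}.$$
Let $L_i$ be the $i$th row of $L$. Expanding moments of bounded independent centered variables gives
$$\sum_i\mathrm EX_i^4\le C\sum_i(b_i^2+\|L_i\|^2)^2\le C\big(\max_ib_i^2+\|L\|^2\big)s^2,$$
$$\mathrm{Var}\,V\le C\big(\|L^{\mathsf T}b\|^2+\|L^{\mathsf T}L\|_F^2\big)\le C\|L\|^2s^2.$$
The distance is therefore at most $C[\{(p-q)^2c_{\max}^2+c_{\max}\}/n]^{1/5}$. By (1) and (5), this tends to zero in probability.

**Step 3: Coupling.** Draw a uniformly random ordering of the indices and an independent $n_1'\sim\text{Binomial}(n,p)$. Let $\xi+p$ indicate the first $n_1$ indices, and let $\xi'+p$ indicate the first $n_1'$. These vectors have the required laws, and the pairs $(\xi_i,\xi_i')$ are exchangeable. They differ in $K=|n_1'-n_1|$ places, with $\mathrm EK^4=O(n^2)$.

Put $u=\xi'-\xi$. Since $\sum_ib_i=0$ and $u_1u_2\ge0$,
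$$\mathrm E(b^{\mathsf T}u)^2=\|b\|^2(\mathrm Eu_1^2-\mathrm Eu_1u_2)\le\|b\|^2\,\mathrm EK/n\le Cn^{-1/2}s^2.$$

For the quadratic part, put $\Delta_{ij}=\xi_i'\xi_j'-\xi_i\xi_j$. From $\sum_i\xi_i=0$ and $|\sum_i\xi_i'|=K$, we get
$$\Big|\sum_{k\ge2}\Delta_{1k}\Big|\le K+2,\qquad 
\Big|\sum_{k,l\ge3,\ k\ne l}\Delta_{kl}\Big|\le(K+2)^2+K.$$
Also $\mathrm E\Delta_{12}^2\le2\mathrm EK/n=O(n^{-1/2})$. Expanding the second moment of the first sum gives $\mathrm E\Delta_{12}\Delta_{13}=O(n^{-1})$. Applying Cauchy–Schwarz to $\Delta_{12}$ times the second sum gives $\mathrm E\Delta_{12}\Delta_{34}=O(n^{-5/4})$. Grouping pairs of edges by their number of common endpoints, we find
$$\mathrm E\Big(\sum_{i,j}\gamma_{ij}\Delta_{ij}\Big)^2\le C\Big\{n\cdot n^{-1/2}+n^{-1}\sum_i(1+c_i)^2+n^2\cdot n^{-5/4}\Big\}\le C(n^{3/4}+c_{\max}).$$

Together with (5), these bounds show that $\mathrm E\{W(\xi)-W(\xi')\}^2/s^2\to0$ in probability. In particular, the conditional mean and variance of $W(\xi)/s$ tend to $0$ and $1$. Hence
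$$U_n=W(\xi')/s+o_P(1).\tag{6}$$
This step did not use (1). Under (1), Step 2 and (6) give the normal limit.

**Step 4: The three cases.** Case (c) follows from (5). Cases (a) and (b) follow from $\max_j|\mathcal N_j|=o_P(n^{\nu/4})$ once we show that
$$c_j\le|\mathcal N_j|.\tag{7}$$
It suffices to prove that $\gamma_{ij}>0$ implies $z_i\in\mathcal N_j$.

Suppose that $\gamma_{ij}>0$ but $z_i\notin\mathcal N_j$. Let $\mathcal U$ be the union of the simplices of $\mathcal{DT}(\mathbb Z)$ at $z_j$. They do not contain $z_i$, so they also belong to $\mathcal{DT}(\mathbb Z\setminus\{z_i\})$. Since $\mathcal U$ is a neighborhood of $z_j$ in $\mathcal H(\mathbb Z)$, the latter triangulation has no other simplex at $z_j$.

The smallest face containing $z_i^*$ has $z_j$ as a vertex, so it is also a face in $\mathcal{DT}(\mathbb Z)$. Every simplex of $\mathcal{DT}(\mathbb Z)$ containing $z_i^*$ contains this face, and hence $z_j$. Thus $\mathcal U$ is a neighborhood of $z_i^*$ in $\mathcal H(\mathbb Z)$. The geodesic from $z_i^*$ to $z_i\notin\mathcal U$ then begins inside $\mathcal U\subset\mathcal H(\mathbb Z\setminus\{z_i\})$. This contradicts the choice of $z_i^*$ as the nearest point. ∎

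### S4 Proof of Theorem 2

**Step 1: The density.** Fix $0<\varepsilon<\min\{1/40,(\nu-2)/21\}$, put $a=1/2+4\varepsilon$, and choose $d$ with $3/(d+3)\le\varepsilon$. Consider the probability densities
$$f_0(x)\propto(1+\|x\|^2)^{-d},\qquad\phi(x)\propto(1-\|x\|)_+.$$
With $m_k=2^{k!}$ and $o_k=(m_k^{1/(2d)},0,\dots,0)$, define
$$f(x)=w_0f_0(x)+\sum_{k\ge k_0}m_k^{a-1}\phi(x-o_k).$$
Here $k_0$ is large enough that the normalizing weight $w_0$ is at least $1/2$. The coefficients are summable, so $f$ is Lipschitz.

Stereographic projection sends $f_0$ to the uniform law on the $d$-sphere and sends balls to spherical caps. The $k$th term of the sum is at most $Cm_k^af_0$, and its support has spherical diameter $O(m_k^{-1/d})$.

For a given large $n$, the terms with $m_k\ge n^8$ produce no observation, except with probability $O(n^{-2})$. We call $w_0f_0$ together with the terms having $m_k\le n^\varepsilon$ the *background*. Their sum lies between $f_0/2$ and $Cn^\varepsilon f_0$. At most one term remains. We call it the *cluster* and write $m$ for its $m_k$.

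**Step 2: The degree condition.** In this section, $\lesssim$ hides constants and powers of $\log n$. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5). For a class of finite VC dimension, with probability at least $1-n^{-2}$, every set with expected count $\mu$ has count between $\mu/2-C\log n$ and $2\mu+C\log n$. Apply it to caps, counting background and cluster observations separately.

An empty cap has area $O(\log n/n)$, so neighbors are within spherical distance $C(\log n/n)^{1/d}$. It follows that:

- every observation has $\lesssim n^\varepsilon$ background neighbors;
- every observation has $\lesssim\min(n,m)^a$ cluster neighbors, because the relevant expected count is at most $\min(nm^{a-1},Cm^a\log n)$;
- the number of background observations with a cluster neighbor is $\lesssim n^\varepsilon(1+n/m)$.

We need a better bound between cluster observations. Center the cluster at the origin, and let $x,y$ be neighbors in its unit ball. Put $t=\|x-y\|$ and $u=(x+y)/2$, so that $\|u\|^2\le1-t^2/4$. The symmetric set
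$$A=\{e:\|e\|\le t/4,\ |e^{\mathsf T}u|\le t^2/32\}$$
has volume at least $ct^{d+1}$. For $e\in A$ we have $\|u+e\|^2\le1-t^2/8$, and hence $\phi(u+e)\ge ct^2$.

A ball with center $o$ and radius $\rho$ whose sphere passes through $x,y$ satisfies $\|u-o\|^2=\rho^2-t^2/4$. Its interior contains $u+e$ whenever $e\in A$ and $e^{\mathsf T}(o-u)\ge0$. Its $\phi$-mass is therefore at least $ct^{d+3}$.

With $N=nm^{a-1}\le n$, emptiness forces $Nt^{d+3}\le C\log n$. Counting within this distance shows that a cluster observation has $\lesssim1+N^{3/(d+3)}\lesssim n^\varepsilon$ cluster neighbors. Combining the bounds gives
$$\sum_i|\mathcal N_i|^4\lesssim n^{1+4\varepsilon}+n^{5\varepsilon}(1+n/m)\min(n,m)^{4a}\lesssim n^{2+21\varepsilon}.$$
If there is no cluster, only the first term occurs. The exceptional probabilities are summable, so the sum is $o(n^\nu)$ almost surely.

**Step 3: A few large column sums.** Now take $n=m_k$, and again center the cluster at the origin. On any fixed ball, $n$ times the background density converges uniformly to a positive constant that does not depend on the ball. By the covering argument of Lemma S2 and Markov's inequality, there are constants $r\ge1$ and $J_0\ge1$ such that the following event $\mathcal E$ has probability at least $0.9$ for large $k$:

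- every open ball of radius $r$ centered in $\mathcal B(0,5r)$ contains a background observation;
- the set $J$ of indices of background observations in $\mathcal B(0,4r)$ has size at most $J_0$.

We work on $\mathcal E$, discarding events of vanishing probability. Let $z_i$ be a cluster observation. Lemma S1, applied to $\mathbb Z$ and to $\mathbb Z\setminus\{z_i\}$, puts its neighbors and all $z_j$ with $\gamma_{ij}>0$ within $3r$ of $z_i$. Background observations outside $J$ thus have no cluster neighbors. Step 2 and (7) give
$$c_j\lesssim n^\varepsilon\qquad(j\notin J).\tag{8}$$
Moreover, every open half-space with $z_i$ on its boundary contains a background observation. Hence $z_i^*=z_i$ and $\sum_j\gamma_{ij}(z_j-z_i)=0$.

Put $\tau=n^{-2a/(d+3)}$. Choose at least $c\tau^{-(d-1)/2}$ unit vectors $e$ for which the slices $\{\|x\|\le1,\ e^{\mathsf T}x>1-2\tau\}$ are disjoint. Each slice, and also its part where $e^{\mathsf T}x>1-\tau$, has cluster mass of order $n^{a-1}\tau^{(d+3)/2}=1/n$.

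Call a slice *successful* if it contains exactly one cluster observation $z_i$, and $e^{\mathsf T}z_i>1-\tau$. Each slice is successful with probability bounded away from zero. Changing one observation changes the number of successes by at most two. Since $\tau^{-(d-1)/2}\ge n^{1/2+2\varepsilon}$, McDiarmid's inequality gives at least $c\tau^{-(d-1)/2}$ successes with probability tending to one.

For the observation $z_i$ in a successful slice, let $\omega=\sum_{j\in J}\gamma_{ij}$. Then
$$0=\sum_j\gamma_{ij}e^{\mathsf T}(z_j-z_i)\le-\tau(1-\omega)+3r\omega,$$
so $\omega\ge\tau/(4r)$. Summing over successful slices yields
$$\sum_{j\in J}c_j\ge c\tau^{-(d-3)/2}=cn^{a(d-3)/(d+3)}\ge cn^{1/2+2\varepsilon}.\tag{9}$$

**Step 4: Failure of normality.** Under $H_0$ the law of $\mathbb Z$ does not depend on $\kappa$, so we may now choose $\kappa=1-1/(200J_0)$. In the notation of Section S3, (9) gives $s^2\ge cn^{1+4\varepsilon}$. On the other hand, (8) gives $\sum_{j\notin J}b_j^2\lesssim n^{1+2\varepsilon}$, and always $\|L\|_F^2\le8n$. By (6) and Chebyshev's inequality, on $\mathcal E$,
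$$U_n=\frac1s\sum_{j\in J}b_j\xi_j'+o_P(1).$$

For large $k$, with conditional probability at least $1-J_0q\ge0.99$, we have $\xi_j'=q$ for all $j\in J$. The leading term then has absolute value at most
$$q\sqrt{J_0}\,\|b\|/s\le\sqrt{J_0q/p}\le0.1.$$
Thus $\liminf_k\Pr(|U_{m_k}|\le0.2)>0.8$, whereas $N(0,1)$ gives $[-0.2,0.2]$ probability less than $0.16$. ∎
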